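# A SHORT CONVERGENCE PROOF FOR THE FAST ℓ1-TV ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ1-TV algorithm of Guo, Li and Ng restores an image by alternately minimizing a penalized objective function in three variables. We give a short, self-contained proof that its iterates converge to a global minimizer when the positive parameters are held fixed and the subproblems are solved exactly. The initial guess and the blurring matrix are arbitrary, so the null space hypothesis of the original theorem is not needed. After a rescaling, the deblurring step is an orthogonal projection, and a known one-step inequality follows from the Pythagorean theorem and one use of convexity. The proof uses no fixed point theorem, non-expansiveness of the denoising maps, subgradient or descent lemma. It also gives an $O(1/i)$ bound on the objective error after $i$ iterations.

**Keywords:** image restoration, alternating minimization, convergence, orthogonal projection, ℓ1 norm, total variation

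## 1. Introduction

An $N\times N$ image $f$, degraded by blur and noise, is recorded as $g=Hf+n$. Here images are vectors in $\mathbb R^{N^2}$, $H$ is the $N^2\times N^2$ blurring matrix and $n$ is the noise. For non-Gaussian noise, a common way to recover $f$ is to balance the misfit $\|Hf-g\|_1$ against the total variation of $f$. The latter is defined by

$$\|u\|_{TV}=\sum_{1\le j,k\le N}|(Lu)_{j,k}|_2,\qquad (Lu)_{j,k}=(u_{j+1,k}-u_{j,k},\;u_{j,k+1}-u_{j,k}),$$

where a difference that leaves the grid is set to zero.

Guo, Li and Ng [11] separated the two nonsmooth terms from the blur by introducing the objective function

$$\mathcal J(w,f,u)=\|Hf-w\|_2^2+\alpha_1\|f-u\|_2^2+\alpha_2\|w-g\|_1+\alpha_3\|u\|_{TV},\tag{1.1}$$

with $\alpha_1,\alpha_2,\alpha_3>0$. Their algorithm minimizes it in $f$, $w$ and $u$ in turn. Their main result [11, Theorem 3.12] says that, from any initial guess, the iterates $w^{(i)}$ and $u^{(i)}$ converge to a stationary point of $\mathcal J$, provided that $\mathrm{Null}(H)\cap\mathrm{Null}(L)=\{0\}$. (The trivial intersection is written $\emptyset$ there.) They add that the limit is a minimizer when $H$ has full column rank.

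### 1.1. Convergence Proofs for Alternating Minimization

Three lines of argument are available for results of this kind.

**1.1.1. Non-expansive Operators.** In [11], Guo *et al.* study non-expansiveness, asymptotic regularity, coercivity and the existence of fixed points in a sequence of lemmas. They then appeal to the results of Browder and Petryshyn [7] and Opial [15]. Wang *et al.* [17] also use non-expansiveness to analyze the FTVd algorithm. Alternating minimization of two convex functions coupled by a squared distance was treated in general by Acker and Prestel [1] and by Bauschke *et al.* [3].

**1.1.2. The Proximal Gradient Method.** Eliminating one block of variables turns such a scheme into a proximal gradient method; see Beck [4] for this connection and Lei and Xie [14] for an accelerated version in TV restoration. One can then apply the convergence theorem of Combettes and Wajs [9], or the one-step inequality of Beck and Teboulle [5]. A concise derivation of that inequality is given by Böhm and Daniilidis [6, Lemma 3.5].

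**1.1.3. The Five-Point Property.** In [10], Csiszár and Tusnády analyzed alternating minimization by adding a three-point inequality to a four-point inequality; see also [8, 13]. Bai *et al.* [2] carried this out for a continuous ℓ2-TV deblurring model, and theirs is the closest earlier argument to ours. Recently, Häusner *et al.* [12, Lemma 1] obtained a one-step inequality for general quadratic couplings and inexact steps.

### 1.2. Outline

Our aim is to prove the theorem of [11] with as little machinery as possible. We stack $w$ and $\sqrt{\alpha_1}\,u$ into one vector and measure progress in that vector. The four-point inequality then concerns only the deblurring step, where it is the Pythagorean theorem.

The two-inequality scheme comes from [10], the resulting estimate is known [5, 12], and the final passage to the limit is the classical argument for Fejér monotone sequences. The conclusion can also be deduced from the general theory in [1, 3, 9] once a minimizer is known to exist. What we contribute is a shorter complete proof, which relies on none of these results.

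Section 2 rewrites the algorithm, and Section 3 proves convergence. Section 4 compares the proof with the earlier ones, and Section 5 closes with some remarks.

## 2. The Iterative Algorithm

Given $w^{(0)},u^{(0)}\in\mathbb R^{N^2}$, the algorithm of [11] computes, for $i=1,2,\dots$,

$$\begin{cases}
f^{(i)}=\operatorname{argmin}_f\ \|Hf-w^{(i-1)}\|_2^2+\alpha_1\|f-u^{(i-1)}\|_2^2,\\[2pt]
w^{(i)}=\operatorname{argmin}_w\ \|Hf^{(i)}-w\|_2^2+\alpha_2\|w-g\|_1,\\[2pt]
u^{(i)}=\operatorname{argmin}_u\ \alpha_1\|f^{(i)}-u\|_2^2+\alpha_3\|u\|_{TV}.
\end{cases}\tag{2.1}$$

Each of these objectives is continuous, coercive and strictly convex, so the iterates are well defined. From now on $\|\cdot\|$ is the Euclidean norm. Put

$$z=\begin{pmatrix}w\\ \sqrt{\alpha_1}\,u\end{pmatrix},\qquad A=\begin{pmatrix}H\\ \sqrt{\alpha_1}\,I\end{pmatrix},\qquad \Phi(z)=\alpha_2\|w-g\|_1+\alpha_3\|u\|_{TV}.$$

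Then $\Phi$ is convex and continuous, $A$ has full column rank, and

$$\mathcal J(w,f,u)=F(f,z):=\|Af-z\|^2+\Phi(z).$$

*Step 1.* The first line of (2.1) is the least squares problem $\min_f\|Af-z^{(i-1)}\|^2$. If $P$ denotes the orthogonal projection onto the range of $A$, then

$$f^{(i)}=(A^TA)^{-1}A^Tz^{(i-1)},\qquad Af^{(i)}=Pz^{(i-1)}.\tag{2.2}$$

*Steps 2 and 3.* The objectives in the last two lines of (2.1) involve separate variables, and their sum is $F(f^{(i)},z)$. Hence

$$z^{(i)}\ \text{minimizes}\ F(f^{(i)},\cdot).\tag{2.3}$$

## 3. The Convergence Analysis

We first check that there is a minimizer. The device used is standard; compare [16, Section 27].

**LEMMA 3.1.** *The function $\mathcal J$ attains its minimum.*

*Proof.* Write $\mathcal J=G\circ M$, where $M(w,f,u)=(Hf-w,\,f-u,\,w,\,Lu)$ is linear and

$$G(a,b,c,d)=\|a\|^2+\alpha_1\|b\|^2+\alpha_2\|c-g\|_1+\alpha_3\sum_{j,k}|d_{j,k}|_2 .$$

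The function $G$ is continuous and tends to infinity with $\|(a,b,c,d)\|$. It therefore attains its minimum over the range of $M$, which is a closed subspace. □

The next lemma holds all the information we need about the iteration.

**LEMMA 3.2.** *For every $i\ge1$ and every pair $(f,z)$,*

$$F(f^{(i)},z^{(i)})+\|z^{(i)}-z\|^2\;\le\;F(f^{(i)},z)\;\le\;F(f,z)+\|z^{(i-1)}-z\|^2.\tag{3.1}$$

*Proof.* By (2.2) and the Pythagorean theorem,

$$\|Af^{(i)}-z\|^2=\|P(z^{(i-1)}-z)\|^2+\|Pz-z\|^2\le\|z^{(i-1)}-z\|^2+\|Af-z\|^2,$$

since $Pz$ is the point of the range of $A$ nearest to $z$. Adding $\Phi(z)$ gives the right inequality.

The left inequality is the usual quadratic growth at a minimizer. The function $\psi(y)=F(f^{(i)},y)-\|y-z^{(i)}\|^2$ is convex, being $\Phi$ plus an affine function. For $0<t\le1$, let $y_t=(1-t)z^{(i)}+tz$. By (2.3) and convexity,

$$\psi(z^{(i)})\le F(f^{(i)},y_t)\le(1-t)\psi(z^{(i)})+t\psi(z)+t^2\|z-z^{(i)}\|^2 .$$

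Thus $\psi(z^{(i)})\le\psi(z)+t\|z-z^{(i)}\|^2$. Letting $t\to0$ gives $\psi(z^{(i)})\le\psi(z)$, which is the left inequality. □

**THEOREM 3.3.** *Let $H$ be any real $N^2\times N^2$ matrix, let $g\in\mathbb R^{N^2}$, and fix $\alpha_1,\alpha_2,\alpha_3>0$. For every initial guess $w^{(0)},u^{(0)}$, the sequence $(w^{(i)},f^{(i)},u^{(i)})$ defined by (2.1) converges to a global minimizer of $\mathcal J$.*

*Proof.* By Lemma 3.1, $F$ has a minimum value $m$. For any minimizer $(\bar f,\bar z)$, (3.1) gives

$$0\le F(f^{(i)},z^{(i)})-m\le\|z^{(i-1)}-\bar z\|^2-\|z^{(i)}-\bar z\|^2.\tag{3.2}$$

So $\|z^{(i)}-\bar z\|$ is non-increasing. It therefore converges, and (3.2) shows that $F(f^{(i)},z^{(i)})\to m$.

The $z^{(i)}$ are bounded, and by (2.2) so are the $f^{(i)}$. Let $(f^*,z^*)$ be a cluster point of $(f^{(i)},z^{(i)})$. By continuity it is a minimizer, so we may take $\bar z=z^*$. Then $\|z^{(i)}-z^*\|$ is non-increasing and has a subsequence tending to zero, and hence $z^{(i)}\to z^*$. By (2.2), $f^{(i)}$ converges too, and its limit must be $f^*$. □

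A global minimizer is a stationary point, that is, $0\in\partial\mathcal J$ there. So Theorem 3.3 contains [11, Theorem 3.12] and the remark following it, with neither the null space condition nor the rank condition.

**REMARK 1.** Taking $(f,z)=(f^{(i-1)},z^{(i-1)})$ in (3.1) for $i\ge2$ shows that the objective values are non-increasing. Summing (3.2) over the first $i$ iterations then gives, for every minimizer $(\bar w,\bar f,\bar u)$,

$$\mathcal J(w^{(i)},f^{(i)},u^{(i)})-\min\mathcal J\le\frac{\|w^{(0)}-\bar w\|^2+\alpha_1\|u^{(0)}-\bar u\|^2}{i}.$$

This is the usual rate for such methods [4, 5, 13].

## 4. Comparison with Earlier Proofs

The proof is now complete. This section records which steps of the earlier arguments have been removed.

### 4.1. The Present Proof and the Operator Proof

The argument in [11] needs non-expansiveness of the shrinkage and TV denoising maps, asymptotic regularity, a link between fixed points and minimizers, and a convergence theorem for non-expansive maps. None of these is used above.

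That argument also needs a further step. Lemma 3.5 of [11] treats the $w$-update with $u$ frozen and the $u$-update with $w$ frozen, whereas the iteration moves both. The theorem on the iterates of a single map therefore does not apply as written. Working with the joint variable $z$ avoids this difficulty.

### 4.2. The Present Proof and the Proximal Gradient Proof

On this route one first passes to the reduced function

$$E(z)=\min_fF(f,z)=\|(I-P)z\|^2+\Phi(z).$$

One computes the gradient of the smooth part and its Lipschitz constant, and identifies (2.1) as a proximal gradient step of size $1/2$. The one-step inequality is then assembled from quadratic growth, the gradient inequality and the descent lemma, as in [6, Lemma 3.5]. Finally, the conclusion is transferred from $E$ back to $\mathcal J$.

Lemma 3.2 keeps only quadratic growth. The reduction and the two gradient estimates are replaced by the first display in its proof.

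### 4.3. The Present Proof and the Five-Point Proof

Bai *et al.* [2] measure progress in the least squares variable, so their four-point inequality concerns the nonsmooth step. They differentiate along a segment once for each block, and use an additional quadratic identity for the nonsmooth one [2, Lemmas 2.3 and 2.4]. Exchanging the roles of the two blocks leaves one segment argument and removes that identity.

They also finish with a lemma on real sequences, coercivity of the objective and uniqueness of its minimizer. Our proof needs none of these. In fact, uniqueness can fail for (1.1) even when $H=I$.

To see this, take $N=2$, $\alpha_1=1$ and $\alpha_2=\alpha_3=2$. Let $\sigma$ equal $1$ on the first row and $-1$ on the second, and let $g=3\sigma$. For every $x$,

$$\|x\|^2\ge2\langle\sigma,x\rangle-4,\qquad \|x\|_1\ge\langle\sigma,x\rangle,\qquad \|x\|_{TV}\ge\langle\sigma,x\rangle .$$

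Apply the first bound to $w-f$ and $f-u$, the second to $g-w$, and the third to $u$. This gives $\mathcal J\ge2\langle\sigma,g\rangle-8=16$. Equality holds at

$$u=s\mathbf 1,\qquad f=u+\sigma,\qquad w=u+2\sigma\qquad(-1\le s\le1),$$

where $\mathbf 1$ is the all-ones image. In particular, full column rank of $H$ does not make $\mathcal J$ strictly convex, contrary to a remark preceding [11, Theorem 3.12].

## 5. Concluding Remarks

We have shown that the ℓ1-TV iteration, with exact steps and fixed positive parameters, converges to a global minimizer for every blurring matrix and every initial guess. Apart from the existence of a minimizer, the proof uses only the convexity and continuity of $\Phi$ and the full column rank of $A$. It therefore applies unchanged to other finite convex data-fitting and regularization terms whenever a minimizer exists. Like the theorem of [11], it does not cover truncated inner solvers or continuation in the parameters; see [12] for an analysis of inexact steps under a growth condition.
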